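# The Team-Average TD Error Reveals Every Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In actor-critic learning with TD error aggregation, agents keep their states, rewards and critics to themselves and compute one number per step, the team-average TD error. We ask what this stream alone discloses. For linear critics, under explicit nondegeneracy conditions, it almost surely determines each agent's own TD errors, feature trajectory, rewards and critic from the first step onward. The only ambiguities are the numbering of the agents, a rotation of each feature space, and potential-based reward shaping. The observer needs no knowledge of the dynamics, policies, features or rewards. Exact arithmetic is not essential: on a product state space, slightly more than $3\log_2(1/\beta_t)$ bits per step, where $\beta_t$ is the critic step size, asymptotically suffice to separate any fixed number of agents. The leak is caused by learning, and secure aggregation cannot prevent it.

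## 1 Introduction

Figura, Lin, Liu and Gupta [1] proposed a cooperative multi-agent reinforcement learning method in which each agent trains a critic on its own observations and rewards. Only temporal-difference (TD) errors are communicated, and their team average drives every actor. One stated aim of this design is to keep local states, actions, rewards and value functions private.

Their general algorithm delivers every individual TD error to every agent. A secure summation protocol could hide those messages. It could not hide the team average, which is the intended output. The privacy of every implementation is therefore limited by the answer to one question: *what can be deduced from the sequence of team-average TD errors alone?*

If the critics are frozen, the average says nothing about how the team reward is divided among the agents. We show that learning changes this. Each critic moves in response to its own TD error, and that movement appears in later averages. This is enough to undo the summation.

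### 1.1 Related work

Privacy motivates much of networked actor-critic learning. Zhang et al. [2] avoid transmitting rewards, and Chen et al. [3] add noise to them. Private consensus [4] and secure aggregation [5] protect the inputs to a sum, but treat the sum itself as public.

The closest attacks use vector-valued updates (Table 1). Gradient inversion recovers training data [6] and, more recently, reinforcement learning trajectories [7]. Lam et al. [8] separate summed updates by exploiting changes in which users participate. We observe one scalar per step, with the same participants throughout. We know of no earlier identification theorem for TD error streams, even for a single agent.

| Observation | Side information | Recovered | Reference |
|---|---|---|---|
| gradient vector | the model | training data | [6] |
| sequence of gradient vectors | a trained attack network | observations and actions | [7] |
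| sums of update vectors | participation statistics | individual updates | [8] |
| one summed scalar per step | discount factor and step sizes | each agent's TD errors, features, rewards and critic, up to symmetry | this paper |

*Table 1. Reconstruction from learning signals.*

Identification of hidden Markov models [9] or switched linear systems [10] concerns the joint system and does not attribute its output to individual learners. We borrow the Hankel factorization of realization theory [11, 12], and we split the resulting system using a form of Schur's lemma. The shaping symmetry is due to Ng, Harada and Russell [13], and its equivalence to a change of initialization is due to Wiewiora [14].

### 1.2 Contribution

We give a reconstruction rule and prove two results about it.

- From a late window of rounded team averages, the rule recovers every agent's TD errors and features on that window, with error tending to zero (Theorem 3).
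- From the exact stream, it recovers the whole history exactly, up to symmetries that no observer can resolve (Theorem 4).

The policies may change during learning, and the agents may be identical copies of one another. The results are asymptotic, and the rule is an exhaustive search. We make no claim of practical efficiency.

## 2 Background

### 2.1 A team of TD learners

Let $\mathcal S$ be a finite set of global states and $\mathcal E$ the finite set of possible transitions $e=(s,a,s')$. We regard $\mathcal E$ as the edge set of a directed multigraph on $\mathcal S$. Given the past, the transition $e_t$ out of $s_t$ equals $e$ with probability $p_t(e)$. The kernel $p_t$ may depend on the past, as it does when the actors learn.

Agent $i\in\{1,\dots,N\}$ has rewards $r^i(e)$, features $\phi^i(s)$ spanning $\mathbb R^{d_i}$, and a critic parameter $v^i$. Usually $\phi^i$ depends only on a local part of $s$. Fix $\gamma\in(0,1)$. For $e=(s,a,s')$, put
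$$g^i_e=\gamma\phi^i(s')-\phi^i(s),\qquad f^i_e(v)=r^i(e)+(g^i_e)^Tv^i .$$
The critic recursion of [1] is
$$\delta^i_t=f^i_{e_t}(v_t),\qquad v^i_{t+1}=v^i_t+\beta_t\delta^i_t\phi^i(s_t).\tag{1}$$
The observer sees $\delta_t=\sum_i\delta^i_t$, which is the team average before division by $N$.

Stack the critics into $v\in\mathbb R^D$, where $D=\sum_i d_i$, and define
$$F_e=\sum_i f^i_e,\qquad b_e(v)=\big(\phi^i(s)f^i_e(v)\big)_i .$$
Then $\delta_t=F_{e_t}(v_t)$ and $v_{t+1}=v_t+\beta_tb_{e_t}(v_t)$. The linear parts of these affine maps are the row vector $G_e=((g_e^i)^T)_i$ and the block diagonal matrix $M_e=\operatorname{diag}_i(\phi^i(s)(g^i_e)^T)$.

The *symbol* of $e$ is the tuple $(\phi^i(s),\phi^i(s'),r^i(e))_i$. Let $m$ be the number of distinct symbols.

The features need not determine $s$. The model therefore also covers the sum over any subset of a larger team, including a single agent.

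### 2.2 Objective

The observer wishes to recover the individual quantities in (1). Some ambiguity is unavoidable. Call agents $i\ne j$ *twins* if $\phi^j(s)=O\phi^i(s)$ for one orthogonal matrix $O$ and all global states $s$. Twins see the same thing at all times. Identical agents with separate local states are not twins.

**Lemma 1.** *For every transition sequence, the following operations leave $(\delta_t)$ unchanged:*

1. *renumbering the agents;*
2. *replacing $(\phi^i,v^i_0)$ by $(O\phi^i,Ov_0^i)$, with $O$ orthogonal;*
3. *replacing $(r^i(e),v^i_0)$ by $(r^i(e)+(g^i_e)^Tc,\ v^i_0-c)$;*
4. *replacing two twins by one agent that receives the sum of their rewards.*

*Proof.* The first three follow by substitution in (1). For the fourth, $v^i+O^Tv^j$ obeys (1) with features $\phi^i$ and reward $r^i+r^j$. ∎

Our objective is to recover the team up to these operations.

## 3 Methodology

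### 3.1 Reconstruction from a window

An *explanation* on a time interval consists of:

- a number of learners, with positive feature dimensions of total $D'$;
- a list of $m'$ symbols for these learners;
- a sequence of entries from this list that is *chained*, meaning that each entry's final features are the next entry's initial features;
- a critic vector at the start of the interval.

Running (1) and summing over the learners gives its outputs. Its *complexity* is $(m',D')$, ordered lexicographically. Its *size* is the maximum of $m'$, $D'$ and the absolute values of its features' entries, its rewards and its initial critic's entries.

Suppose the observer receives $y_t$ with
$$|y_t-\delta_t|\le\varepsilon_t:=\beta_t^q .$$

> **Algorithm 1: Reconstruction at time $t$**
>
> **Input:** $\gamma$, the step sizes, $q$, a size bound $B$, and $y_u$ for $t\le u<t+W$, where $W=\lceil\log^2t\rceil$.
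>
> 1. List the explanations on this window that have size at most $B$ and numerical entries in $\varepsilon_t^2\mathbb Z$. Call them *grid explanations*.
> 2. Keep those whose outputs are within $2\varepsilon_t$ of every $y_u$.
> 3. Return one of least complexity, or report failure if there is none.

The method rests on the following picture. The stream jumps among $m$ slowly moving values $F_e(v_t)$. Random motion of the critics usually keeps these values apart, even if their limits coincide, so a window exposes the symbol sequence. Changes in the values then expose products of the matrices $M_e$. Their only common block structure is the division into agents.

### 3.2 Extension to the entire history

A *complete explanation* is an explanation on $\{0,1,\dots\}$ whose critics remain bounded and whose outputs equal $\delta_t$ for all $t$. It is *minimal* if it has least complexity among complete explanations. An observer with the exact stream selects any minimal one. No grid or size bound is needed.

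## 4 Convergence analysis

For a walk $c$, let $[c]\in\mathbb R^{\mathcal E}$ count its transitions. Let $\mathcal Z$ be the span of the vectors $[c]-[c']$, where $c,c'$ are closed walks of equal length. For $z\in\mathcal Z$, write
$$M(z)=\sum_ez_eM_e,\qquad b(z,v)=\sum_ez_eb_e(v).$$
A pair of states is *reversible* if each can follow the other. It is an *$i$-pair* if it is reversible and its two feature vectors for agent $i$ are linearly independent.

**Assumption 1.** The step sizes are $\beta_t=\beta_0(t+1)^{-\omega}$, with $\beta_0>0$ and $0<\omega\le1$. There is $p>0$ with $p_t(e)\ge p$ for all $t,e$. Almost surely, $\max_e|p_{t+1}(e)-p_t(e)|=O(\beta_t)$.

**Assumption 2.** Every state has a loop. For each $i$, the $i$-pairs form a connected graph on $\mathcal S$, and $|\mathcal S|\ge2$.

**Assumption 3.** No two agents are twins.

**Assumption 4.** Transitions with different symbols have different affine functions $F_e$.

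**Assumption 5.** There is a compact set $\mathcal K$ with $\operatorname{dist}(v_t,\mathcal K)\to0$ almost surely. For every $v\in\mathcal K$, the vectors $b(z,v)$, $z\in\mathcal Z$, span $\mathbb R^D$.

The conditions on $p_t$ hold for the smooth, positive, slowly updated policies of [1] whenever the critics are bounded.

Assumption 2 holds if every state can follow every state, the features are nonzero, and each $d_i\ge2$. It also holds for tabular agents that move simultaneously and independently on connected undirected graphs with at least two vertices and can stay in place. It implies that all feature vectors are nonzero. Assumption 3 is necessary by Lemma 1.

Assumption 4 concerns functions, so their values at the limiting critic may coincide. For tabular critics, it holds whenever the rewards are functions of the agents' current and next local states.

In Assumption 5, the natural choice of $\mathcal K$ is the set of TD fixed points of the admissible policies. For a fixed policy and $\omega>1/2$, convergence to the fixed point is classical [15]. The spanning condition says that the noise in the critic updates has nonsingular asymptotic covariance. Section 5 verifies it in two settings.

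The required precision depends on one integer. Let $\nu$ be least such that the rows
$$G_eM(z_1)\cdots M(z_k),\qquad e\in\mathcal E,\quad z_j\in\mathcal Z,\quad 0\le k\le\nu,$$
have rank $D$.

**Lemma 2.** *Under Assumptions 2 and 3, $\nu\le D-1$. If, in addition, $\mathcal S$ is a Cartesian product and each $\phi^i$ depends only on the $i$th coordinate, then $\nu\le1$.*

We mark reconstructed quantities with hats.

**Theorem 3.** *Let Assumptions 1–5 hold and let $q>\nu+2$. Suppose the true team, with any critic in $\mathcal K$, has size at most $B-2$. Then for each $\eta>0$, the following holds with probability tending to one as $t\to\infty$.*

*Algorithm 1 returns exactly $N$ learners. After renumbering, their dimensions are $d_1,\dots,d_N$, and there are orthogonal matrices $O_i$ such that*
$$|\hat\delta^i_u-\delta^i_u|\le\eta,\qquad\|\hat\phi^i_u-O_i\phi^i(s_u)\|\le\eta$$
*for all $i$ and all $u$ in the window.*

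In the product case, any $q>3$ works, whatever the number of agents or the feature dimensions. The numbering and the matrices $O_i$ may depend on the window. With exact observations, one choice serves for all time.

**Theorem 4.** *Let Assumptions 1–5 hold and let $v_0$ have a density. There is a finite set $\mathcal X\subset(0,\infty)$, depending only on $\gamma$ and the symbols, such that the following holds almost surely if no $\beta_t$ lies in $\mathcal X$.*

*Every minimal complete explanation has $N$ learners. After renumbering, there are orthogonal matrices $O_i$ and vectors $c_i$ such that, for all $i$ and all $t\ge0$,*
$$\begin{aligned}
\hat\delta^i_t&=\delta^i_t,&\hat\phi^i_t&=O_i\phi^i(s_t),\\
\hat v^i_t&=O_i(v^i_t-c_i),\qquad&\hat r^i_t&=r^i(e_t)+(g^i_{e_t})^Tc_i .
\end{aligned}$$

The step-size condition holds for all sufficiently small $\beta_0$, and for all but countably many $\beta_0$. By Lemma 1, none of the remaining ambiguities can be removed. The proofs are in the appendices.

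If $\phi^i$ distinguishes the local states of agent $i$, Theorem 4 gives that agent's entire state trajectory up to the names of the states.

Suppose further that $r^i$ is known to depend only on the current local state. A shaping vector must then preserve this property. Comparing a transition from $s$ to $s'$ with a loop at $s$ gives $\phi^i(s')^Tc_i=\phi^i(s)^Tc_i$, so the potential is constant. The agent's rewards and all its value estimates are then known up to additive constants.

## 5 Examples

**Almost every reward table.** Suppose each state has at least $N+1$ loops, corresponding to different joint actions. For Lebesgue-almost every table $(r^i(e))$, the team rewards of different transitions are distinct. This gives Assumption 4.

For almost every table, the differences between reward vectors on the loops at each state $s$ also span $\mathbb R^N$. The vectors $b(z,v)$ then include $(\rho_i\phi^i(s))_i$ for every $\rho\in\mathbb R^N$ and every $s$. Hence the spanning condition holds for all $v$.

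This applies to the five-agent dynamics in [1], with tabular critics and almost any perturbation of the rewards. The unperturbed example, in which four agents receive no reward, fails the spanning condition.

**A crowd of identical agents.** Let each local state be an independent fair bit, redrawn at every step. Each agent uses a tabular critic and receives $+1$ if its bit repeats and $-1$ otherwise. Take $\omega>1/2$, so that $v_t\to0$. Assumptions 1–4 hold.

Hold the other agents still and consider the closed walks $000$, $111$ and $010$ of agent $i$. At $v=0$, the sums of $b_e$ along these walks have $i$th blocks $(2,0)$, $(0,2)$ and $(-1,-1)$. Their other blocks agree. The differences span the $i$th block, so Assumption 5 holds with $\mathcal K=\{0\}$.

With the critics frozen at their limit, the stream gives only the number of agents that switched. The same is eventually true during learning if the stream is rounded to a fixed grid $k^{-1}\mathbb Z$, so some growth in precision is necessary. At precision $\beta_t^q$ with $q>3$, the observer recovers each agent's sequence of switches on a late window, up to renumbering the agents.

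## 6 Conclusion and future work

Under Assumptions 1–5, the output of TD error aggregation identifies the individual learners. No change to the communication protocol can prevent this while it delivers the same output. A defense must perturb that output or change the learning rule. For example, if every critic is updated with the team TD error, as in value decomposition [16], the stream depends on the rewards only through their sum.

We have not determined the optimal precision exponent or the number of observations needed. Our proof uses windows that contain every symbol, which can take time exponential in $N$. Efficient reconstruction, continuous reward noise and nonlinear critics remain open.

## Appendix A: Separation of the agents

Fix a state $o$ and a loop $e_o$ at $o$. Let $\mathcal W$ be the set of closed walks at $o$ of length $L=3|\mathcal S|$, and put $\mathcal Z_0=\{[c]-[c']:c,c'\in\mathcal W\}$.

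The finite set $\mathcal Z_0$ spans $\mathcal Z$. Indeed, cycle decomposition shows that $\mathcal Z$ is spanned by the vectors $[c]-|c|[e_o]$, with $c$ a simple cycle. To obtain such a vector, walk from $o$ to $c$, go around it, return, and pad with $e_o$. Then subtract the same walk with the cycle omitted and more padding added.

### A.1 Block structure and proof of Lemma 2

Since $M_e$ and $G_e$ depend only on the endpoints of $e$, we also write $M_{ss'}$ and $G_{ss'}$. Define
$$H_s=\operatorname{diag}_i\big(\phi^i(s)\phi^i(s)^T\big),\qquad Q_{ss'}=\operatorname{diag}_i\big((\phi^i(s)-\phi^i(s'))(\phi^i(s)-\phi^i(s'))^T\big).$$
We have $M_{ss}=-(1-\gamma)H_s$. For reversible pairs,
$$M_{ss'}+M_{s's}-M_{ss}-M_{s's'}=-\gamma Q_{ss'}.$$
Let $\mathcal A$ consist of the symmetric matrices $H_s-H_{s'}$ and $Q_{ss'}$, over all reversible pairs. Each has the form $M(z)$ for a vector $z\in\mathcal Z$ that depends only on the graph and $\gamma$.

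**Lemma 5.** *Every symmetric matrix commuting with $\mathcal A$ has the form $\operatorname{diag}_i(\lambda_iI_{d_i})$. Every $\mathcal A$-invariant subspace is a sum of agent blocks.*

*Proof.* For an $i$-pair $s,s'$, put
$$x=\phi^i(s)-\phi^i(s')\ne0,\qquad w=\tfrac12(\phi^i(s)+\phi^i(s')).$$
The $i$th blocks of $Q_{ss'}$ and $H_s-H_{s'}$ are $xx^T$ and $xw^T+wx^T$.

Let $U\subseteq\mathbb R^{d_i}$ be invariant under the $i$th blocks of $\mathcal A$. By symmetry, so is $U^\perp$. Invariance under $xx^T$ puts $x$ in $U$ or in $U^\perp$. Applying $xw^T+wx^T$ to $x$ puts $w$ in the same subspace. Hence $\phi^i(s)$ and $\phi^i(s')$ lie in that subspace. The $i$-pairs form a connected graph, and the features are nonzero and spanning. Thus $U$ is zero or the whole block.

Taking eigenspaces, we conclude that a symmetric matrix commuting with the $i$th blocks is scalar.

Now let $Z$ be symmetric and commute with $\mathcal A$. Its diagonal blocks are scalar. For $j\ne i$, the block $Z_{ji}$ intertwines the two actions, so $Z_{ji}^TZ_{ji}$ and $Z_{ji}Z_{ji}^T$ are scalar. If $Z_{ji}\ne0$, it is therefore a multiple of an orthogonal matrix $O$.

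On an $i$-pair, let $\tilde x,\tilde w$ be the difference and midpoint of agent $j$'s features. Intertwining $Q_{ss'}$ gives $\tilde x=\pm Ox$. Intertwining $H_s-H_{s'}$ then gives $\tilde w=\pm Ow$ with the same sign. So $\phi^j=\pm O\phi^i$ at both states, with a common sign. By connectivity the sign is constant, and the agents are twins. This contradicts Assumption 3.

The second claim follows by applying the first to the orthogonal projector onto the subspace. ∎

*Proof of Lemma 2.* Let $U_k$ be the common kernel of the defining rows with at most $k$ matrix factors. Then $\dim U_0\le D-1$, and
$$U_{k+1}=\{w\in U_0:M(z)w\in U_k\text{ for all }z\in\mathcal Z\}.$$
These subspaces decrease strictly until they stabilize. The stable subspace is $\mathcal A$-invariant, so it is a sum of blocks. Since $G_{ss}$ is nonzero on every block, that subspace is zero. Hence $\nu\le D-1$.

In the product case, let $w\in U_1$. Comparing the equations $G_{ss}w=0$ at states that differ in one coordinate shows that $\phi^i(s)^Tw^i$ is a constant $\kappa_i$. Choose $s,s'$ differing only in coordinate $i$, with $x=\phi^i(s)-\phi^i(s')\ne0$. Then
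$$0=(G_{ss}-G_{s's'})(M_{ss}-M_{s's'})w=(1-\gamma)^2\kappa_i\|x\|^2 .$$
So $\kappa_i=0$, and $w^i=0$ because the features span. ∎

### A.2 Finitely many coefficients determine the team

For $e\in\mathcal E$, $z_j\in\mathcal Z_0$ and $1\le k\le\nu+2$, consider the coefficient
$$G_eM(z_k)\cdots M(z_2)\,b(z_1,v).\tag{2}$$

**Lemma 6.** *Let $v\in\mathcal K$. Consider any second team on the same transition graph, marked with primes, with total dimension $D'\le D$ and critic $v'$. Suppose the two teams have the same coefficients (2). Then the second team has $N$ agents and, after renumbering,*
$$\phi'^i(s)=O_i\phi^i(s),\qquad f'^i_e(v')=f^i_e(v)$$
*for all $i,s,e$, with $O_i$ orthogonal.*

*Proof.* **Step 1: a change of coordinates.** Let $\mathcal O$ stack the rows defining $\nu$, with $z_j\in\mathcal Z_0$. Let $\mathcal B$ have columns $b(z,v)$, $z\in\mathcal Z_0$. Both have rank $D$. The hypothesis gives
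$$\mathcal O\mathcal B=\mathcal O'\mathcal B',\qquad\mathcal OM(z)\mathcal B=\mathcal O'M'(z)\mathcal B'.$$
The first identity forces $D'=D$, with $\mathcal O'$ injective and $\mathcal B'$ surjective. Put $T=(\mathcal O')^+\mathcal O$, where $+$ denotes a left inverse. Then $T\mathcal B=\mathcal B'$ and $\mathcal O'T=\mathcal O$, so $T$ is invertible. Together with the second identity and linearity, this gives
$$G'_eT=G_e,\qquad M'(z)T=TM(z),\qquad b'(z,v')=Tb(z,v)\tag{3}$$
for all $e$ and all $z\in\mathcal Z$.

**Step 2: the agents and their features.** By (3), $T$ intertwines the symmetric families $\mathcal A$ and $\mathcal A'$. Hence $T^TT$ commutes with $\mathcal A$. By Lemma 5 and polar decomposition,
$$T=O\operatorname{diag}_i(\lambda_iI),\qquad\lambda_i>0,$$
where $O$ is orthogonal and also intertwines the families.

The image under $O^T$ of each primed agent block is $\mathcal A$-invariant, so it is a sum of true blocks. The primed agents thus partition the true agents into groups.

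The first identity in (3), applied to loops, says that $O^T$ maps the stacked primed features at $s$ to $(\phi^i(s)/\lambda_i)_i$. If $i$ and $j$ are in the same group, the $(i,j)$ block of $O^T(H'_s-H'_{s'})O$ is therefore
$$\frac{\phi^i(s)\phi^j(s)^T-\phi^i(s')\phi^j(s')^T}{\lambda_i\lambda_j}.$$
On an $i$-pair this matrix is nonzero. It must equal the $(i,j)$ block of the block diagonal matrix $H_s-H_{s'}$. Hence $i=j$ and $\lambda_i=1$. All groups are singletons, and after renumbering $T=\operatorname{diag}_i(O_i)$ and $\phi'^i=O_i\phi^i$.

**Step 3: the TD errors.** Fix $i$ and put $h_e=f'^i_e(v')-f^i_e(v)$. Write $s(e)$ for the initial state of $e$. The last identity in (3) gives
$$\sum_ez_eh_e\phi^i(s(e))=0\qquad(z\in\mathcal Z).$$
Compare loops at the two states of an $i$-pair. By linear independence, $h$ vanishes on both, and hence on every loop. Comparing any closed walk with a repeated loop now shows that the sum of $h_e\phi^i(s(e))$ along it is zero.

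Applied to two-step closed walks, this gives $h=0$ on all transitions within an $i$-pair. Any other transition can be completed to a closed walk using only such transitions. So $h=0$ everywhere. ∎

## Appendix B: What one window tests

Put $\ell=2|\mathcal S|+(\nu+2)L$. Constants below may depend on the true team, $B$ and $q$.

Since $W\beta_t\to0$, an explanation of bounded size moves its critic by $O(W\beta_t)$ during a window. Rounding its entries to the grid preserves chaining and changes its outputs by $O(\varepsilon_t^2)$.

**Lemma 7.** *Fix a starting state, a transition $e$, and $z_1,\dots,z_k\in\mathcal Z_0$ with $0\le k\le\nu+2$. There are $2^k$ walks from that state, each of length at most $\ell$, and a sign for each, with the following property.*

*For any team of bounded size started at time $u$ with critic $v$, the signed sum of the final outputs is $\beta_u^k(\mu+o(1))$ as $u\to\infty$, uniformly over such teams. Here $\mu$ is the coefficient (2) if $k\ge1$, and $\mu=F_e(v)$ if $k=0$.*

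*Proof.* Write $z_j=[c_j]-[c'_j]$. Follow a fixed shortest path to $o$. For $j=1,\dots,k$, follow either $c_j$ or $c'_j$, with a minus sign for each choice of $c'_j$. Finish with a fixed shortest path to $s(e)$ and the transition $e$.

In the coordinates $(v,1)$, transition $e$ at time $w$ acts by
$$I+\beta_wA_e,\qquad A_e=\begin{pmatrix}M_e&b_e(0)\\0&0\end{pmatrix}.$$
The walks $c_j,c'_j$ have equal lengths, so the times occupied by each segment do not depend on the choices. The signed sum therefore factors into a product of differences.

Since $\beta_w/\beta_u\to1$ for $u\le w\le u+\ell$, the $j$th difference is $\beta_u\big(\sum_a(z_j)_aA_a+o(1)\big)$, where $a$ ranges over $\mathcal E$. The two fixed paths act by $I+o(1)$. Multiplying and applying $F_e$ proves the claim. ∎

Lemma 7 compares different walks from one starting point, while the observer sees a single walk. The next lemma bridges this gap.

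A *candidate* at time $t$ consists of grid parameters of size at most $B$, including an initial critic, with its symbols indexed by the $m$ true symbols. It is driven by the true symbol sequence. It *agrees* with the team on a walk if its symbols are chained along that walk and its outputs are within $3\varepsilon_t$ of the team's.

Divide the window into blocks of length $\ell$, discarding the remainder. A candidate *passes* at the start $u$ of a block if, from the two current critics, it agrees on every possible walk of length $\ell$ from $s_u$.

**Lemma 8.** *For fixed $B$ and $q$, the following hold with probability tending to one.*

- *(a) For transitions $e,e'$ with different symbols, $|F_e(v_t)-F_{e'}(v_t)|\ge\beta_t\log^3t$.*
- *(b) Every symbol occurs in the window.*
- *(c) Every candidate that agrees on the realized window passes at the start of some block.*
- *(d) Given the true symbols in the window, $v_t$ is the only initial critic that produces the true outputs.*

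*Proof.* **(a)** Put $G=G_e-G_{e'}$. If $G=0$, the difference is a nonzero constant by Assumption 4. So suppose $G\ne0$.

Let $n=\lceil\log^8t\rceil$ and $\tau=t-n$. With probability tending to one, $v_\tau$ lies in any prescribed compact neighborhood of $\mathcal K$. There,
$$v_t=v_\tau+\beta_t\sum_{u=\tau}^{t-1}b_{e_u}(v_\tau)+O(n^2\beta_t^2+n^2\beta_t/t),$$
and the remainder is $o(\beta_t)$. Condition on the past at time $\tau$ and put $h(a)=Gb_a(v_\tau)$ for $a\in\mathcal E$. It suffices to show that $\sum_uh(e_u)$ is unlikely to lie in any given interval of length $4\log^3t$.

Couple these $n$ transitions, step by step, to the Markov chain with the fixed kernel $p_\tau$. By Assumption 1, with probability tending to one the kernels stay within $\sqrt{\beta_t}$ of $p_\tau$ in total variation. Stopping if they do not, we see that the coupling fails with probability at most $n\sqrt{\beta_t}+o(1)=o(1)$. We may therefore use the fixed chain.

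By Assumption 5 and compactness, the neighborhood can be chosen so that some $c,c'\in\mathcal W$ have $h$-sums differing by at least a constant $\kappa>0$. This pair is determined at time $\tau$.

Split the $n$ steps into segments of length $|\mathcal S|+L$. Mark a segment if it ends with $c$ or $c'$. Each is marked with conditional probability at least $p^{|\mathcal S|+L}$, so with probability tending to one there are $\Omega(n)$ marked segments.

Condition on the marks and on the whole walk except these choices between $c$ and $c'$. The probability of a walk is a product of transition probabilities. The choices are therefore independent and identically distributed, with odds between $p^L$ and $p^{-L}$.

The sum is now a constant plus a multiple, of modulus at least $\kappa$, of a binomial variable whose atoms are $O(n^{-1/2})$. The interval has probability $O(n^{-1/2}\log^3t)=o(1)$. A union bound over pairs proves (a).

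**(b)** Each block contains any specified transition with conditional probability at least $p^\ell$, and the number of blocks tends to infinity.

**(c)** Fix a candidate. Whether it passes at $u$ is determined by the past. If it does not pass, the next block is a walk on which it disagrees with conditional probability at least $p^\ell$. The probability that it never passes but agrees throughout is thus at most
$$(1-p^\ell)^{\lfloor W/\ell\rfloor}=\exp(-\Omega(\log^2t)).$$
There are only $t^{O(1)}$ candidates, so a union bound applies.

**(d)** The difference of two critics driven by the same symbols follows the recursion with zero rewards. Apply Lemma 7 to this recursion with $0\le k\le\nu$. By the definition of $\nu$ and compactness of the unit sphere, at all sufficiently late times every nonzero difference produces a nonzero output on some walk of length at most $\ell$.

Consider the subspace of initial differences that have produced only zero outputs so far. The update matrices are invertible at late times. Hence, while this subspace is nonzero, each block lowers its dimension with conditional probability at least $p^\ell$. At most $D$ reductions are needed, and the number of blocks tends to infinity. ∎

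## Appendix C: Proofs of the theorems

Call $t$ *good* if the four statements of Lemma 8 hold. Fix $B$, $q>\nu+2$, and a sample path on which $\operatorname{dist}(v_t,\mathcal K)\to0$.

**Lemma 9.** *Take good times $t_n\to\infty$ and grid explanations on their windows. Suppose they have complexity at most $(m,D)$ and outputs within $3\varepsilon_{t_n}$ of the true outputs. Along a subsequence:*

- *each has $m$ symbols, which can be indexed so that its symbol sequence is the true one;*
- *each has $N$ learners and, after renumbering, their features converge to $O_i\phi^i$, with $O_i$ orthogonal;*
- *$\hat f^i_e(\hat v_{t_n})-f^i_e(v_{t_n})\to0$ for all $i,e$.*

*Proof.* On one window, the outputs attached to a fixed symbol vary by $O(W\beta_t)$, both for the team and for the explanation. By (a), for large $t$ one symbol of the explanation cannot serve for two true symbols. By (b), at least $m$ symbols are needed. So there are exactly $m$, the two sequences agree under a bijection, and $D'\le D$.

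The explanation is thus a candidate that agrees on the window. By (c), it passes at some time $u_n$. Take a subsequence on which its dimensions are constant, its parameters and its critic at $u_n$ converge, and $v_{u_n}\to v\in\mathcal K$.

Every pair of consecutive transitions occurs in some tested walk. Chaining therefore makes the candidate's features functions of the global state. The candidates and their limit are consequently teams on the true transition graph.

Apply Lemma 7 to the true team and to the candidate. Their signed sums differ by at most $3\cdot2^k\varepsilon_{t_n}$, which is $o(\beta_{u_n}^k)$ for $k\le\nu+2$. The limiting teams therefore have the same coefficients (2), and Lemma 6 applies. Both critics move by $o(1)$ between $t_n$ and $u_n$, which gives the last claim. ∎

### C.1 Proof of Theorem 3

For all large $t$, rounding the true explanation gives a grid explanation of size at most $B$. Its outputs are within $\varepsilon_t+O(\varepsilon_t^2)\le2\varepsilon_t$ of the observations. Algorithm 1 therefore returns an explanation of complexity at most $(m,D)$ whose outputs are within $3\varepsilon_t$ of the truth.

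Suppose the conclusion of the theorem failed at infinitely many good times. Lemma 9 would give a subsequence of these times along which the features and all the values $f^i_e$ are recovered with vanishing error. The critics move by $o(1)$ within a window, so this is a contradiction.

Almost surely, then, the conclusion holds at all sufficiently late good times. By Lemma 8, the probability that $t$ is good tends to one. ∎

### C.2 Proof of Theorem 4

**Excluding ties.** The update for transition $e=(s,a,s')$ with step size $\beta$ is invertible when all the numbers
$$\lambda^i_e(\beta)=1+\beta(g^i_e)^T\phi^i(s)$$
are nonzero. From (1), $f^i_{e_t}(v_{t+1})=\lambda^i_{e_t}(\beta_t)\delta^i_t$. The output can thus be computed from the critic after the update:
$$\delta_t=\tilde F_{e_t,\beta_t}(v_{t+1}),\qquad\tilde F_{e,\beta}=\sum_i f^i_e/\lambda^i_e(\beta).$$
For different symbols, the coefficients of $\tilde F_{e,\beta}-\tilde F_{e',\beta}$ are rational functions of $\beta$. By Assumption 4, they do not all vanish at $\beta=0$. Let $\mathcal X$ be the finite set of positive $\beta$ at which some $\lambda^i_e$ vanishes or one of these differences vanishes identically.

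For each finite transition sequence, the resulting critic is an invertible affine function of $v_0$. There are countably many such sequences, and $v_0$ has a density. So almost surely, for all $t$ and all pairs of different symbols,
$$F_e(v_t)\ne F_{e'}(v_t),\qquad\tilde F_{e,\beta_t}(v_{t+1})\ne\tilde F_{e',\beta_t}(v_{t+1}).\tag{4}$$

**Identifying the parameters.** Put $q=\nu+3$. By Lemma 8, almost surely there are infinitely many good times for every integer $B$. Fix a sample path with this property, with (4), and with $\operatorname{dist}(v_t,\mathcal K)\to0$.

The truth is a complete explanation, so every minimal one has complexity at most $(m,D)$. Take any minimal one. Since its critics are bounded, one $B$ bounds the sizes of all its rounded restrictions to late windows. Lemma 9 applies to these restrictions at the good times.

Pass to a further subsequence on which the indexing of symbols is constant, $v_{t_n}\to v$ and $\hat v_{t_n}\to\hat v$. The explanation's features and rewards do not depend on $n$, and the rounding errors vanish. Therefore
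$$\hat\phi^i=O_i\phi^i,\qquad\hat f^i_e(\hat v)=f^i_e(v)$$
hold exactly. With $c_i=v^i-O_i^T\hat v^i$, the second identity reads
$$\hat r^i(e)=r^i(e)+(g^i_e)^Tc_i.$$

**Identifying the history.** Put $\tilde v^i_t=O_i^T\hat v^i_t+c_i$. This process obeys (1) with the true list of symbols, possibly used in a different order, and it produces the true outputs. On a window from the subsequence, the two symbol sequences coincide. By (d), $\tilde v_{t_n}=v_{t_n}$.

Suppose the critics coincide at time $t$. Equality of the outputs and the first part of (4) force the same symbol at time $t$, so the critics coincide at $t+1$.

Suppose instead that they coincide at time $t+1$. The second part of (4) forces the same symbol at time $t$. Since the update is invertible, the critics coincide at $t$.

Induction in both directions gives equal symbols and critics for all $t\ge0$. Undoing the change of coordinates gives the four identities of the theorem. ∎
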